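\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\Std}{StdLoss}
\DeclareMathOperator{\Adv}{AdvLoss}
\DeclareMathOperator{\Noisy}{NoisyLoss}

\title{Robustness Versus Simplicity by Pigeonhole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

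\begin{abstract}
Nakkiran (2019) exhibited a task on which a linear classifier is accurate and tolerates random noise, every linear classifier is vulnerable to $\ell_\infty$ perturbations, and a non-linear classifier is robust. The heart of this theorem is the lower bound against all linear classifiers. We derive it from one observation: \emph{one hundred numbers that sum to zero cannot all be positive.} The resulting proof:
\begin{enumerate}
\item uses no concentration inequality, no optimal attack, and no norm of the weight vector;
\item gives a universal constant, in place of one that depends on the perturbation radius;
\item covers exactly the radii for which the lower bound is true, including the critical one.
\end{enumerate}
The same idea extends the robustness--accuracy tradeoff from $0/1$ weights to all linear classifiers, at every radius above $2/49$. We include self-contained proofs of all three of Nakkiran's theorems, and explain the corrections that their statements need.
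\end{abstract}

\section{Introduction}
A classifier can be very accurate, and insensitive to random noise, and yet be defeated by a tiny perturbation chosen by an adversary \cite{szegedy}. Nakkiran \cite{nakkiran} showed that the cause can be a lack of expressive power: on some tasks robust classifiers exist, but none of them is simple.

In his main example (Theorem 1 of \cite{nakkiran}), the input is a list of independent noisy copies of the label, and ``simple'' means linear. The upper bounds in that theorem are routine facts about majority vote. Most of the proof goes to the lower bound, which must hold for every weight vector $w$. It finds the optimal attack on $w$ by $\ell_1$--$\ell_\infty$ duality, applies the Azuma--Hoeffding inequality to the resulting weighted sum, and then eliminates $w$ by comparing $\|w\|_1$ with $\|w\|_2$. The conclusion is only that a certain probability is at least a constant, so one may ask:

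\begin{center}
\emph{Can we see that every linear classifier fails without estimating anything about its weights?}
\end{center}

{\bf Contributions.}
We show that we can. The three steps above are replaced by an exact identity and a union bound. The attack is a fixed translation of each class:
\begin{center}
\emph{subtracting the class mean defeats every linear classifier with probability at least $1/200$.}
\end{center}
This is our simplification (Theorem~\ref{thm:c1}). A second identity of the same kind gives a tradeoff between robustness and accuracy for arbitrary real weights (Proposition~\ref{prop:all}).

For completeness we also prove the other claims of \cite{nakkiran}: the upper bounds, the tradeoff for $0/1$ weights (Theorem~\ref{thm:tradeoff}), and the exponential separation (Theorem~\ref{thm:c2}). There we follow Nakkiran's arguments. They need only a crude tail bound for identically distributed terms, which we prove in three lines.

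Two points in the original statements need correction. First, the results on the main example are stated for radii $\eps>0.01$, but they are false for $\eps<0.02$. We prove each of them at every radius where it is true (Remark~\ref{rem:range}). Second, the exponential separation holds for the stated distribution only when perturbations wrap around modulo $1$ (Remark~\ref{rem:wrap}).

\subsection{Related Work}
We mention only the work closest to our proof. Nakkiran's main example is the Bernoulli model of Schmidt et al.\ \cite{schmidt} with bias $\tau=0.01$. Their Lemma 30 already shows, using a symmetry argument, that linear classifiers have adversarial loss at least $1/6$ at radius $3\tau$. Our constant is smaller, but our argument works down to the critical radius $2\tau$. The rounding defense also appears in \cite{schmidt}, as does the attack of recentering each class, which they use in a Gaussian model. The exponential separation was developed further by Degwekar, Nakkiran and Vaikuntanathan \cite{dnv}.

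The coupling we use is a known tool in extremal combinatorics. It is a discrete form of Katona's circle method \cite{katona} for product measures, as presented by Filmus \cite{filmus}. A closely related random coloring was used by Alon, Emek, Feldman and Tennenholtz to show that a positively weighted sum of Bernoulli$(1/m)$ variables reaches its mean with probability at least $1/m$; see the account in \cite[Section 1.1]{liu}. Wen and Lv \cite[Theorem 1.4]{wenlv} recently proved that every nonconstant weighted sum of independent Bernoulli$(p)$ variables exceeds its mean with probability at least $p(1-p)$. That theorem would improve our constant, at the price of a much longer proof.

We invoke none of these results. Our observation is that the elementary coupling alone gives Nakkiran's lower bound, and that a variant of it gives a tradeoff.

\subsection{Overview of Our Proof}
In the main example the label $y\in\{\pm1\}$ is uniform, and each coordinate of $x\in\{\pm1\}^n$ independently agrees with $y$ with probability $0.51$. Think of each coordinate as a wheel with $100$ slots, of which $51$ read $y$ and $49$ read $-y$. To sample $x$, spin the wheels independently.

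Now advance all the wheels together, one slot at a time, through a full turn. This produces $100$ inputs, and:
\begin{enumerate}
\item Each of them, on its own, is distributed as $x$.
\item Their average is \emph{exactly} the class mean $0.02\,y\one$, where $\one=(1,\dots,1)$.
\end{enumerate}
Once the adversary subtracts the class mean, the $100$ inputs sum to zero. So they cannot all lie strictly on the correct side of a hyperplane through the origin.

\section{Formal Constructions}
This section gives the statements, and Appendix~\ref{app} gives the proofs. Both constructions are from \cite{nakkiran}, and our theorems are numbered as there.

\begin{definition}[Loss Functionals]
Fix a distribution of $(x,y)$ and a radius $\eps>0$. Let $\eta$ be independent of $(x,y)$, with independent coordinates uniform on $[-\eps,\eps]$. For a classifier $f$, put
\begin{align*}
\Std(f)&:=\Pr[f(x)\ne y],\\
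\Noisy(f)&:=\Pr[f(x+\eta)\ne y],\\
\Adv(f)&:=\Pr[f(x+\Delta)\ne y\text{ for some }\Delta\text{ with }\|\Delta\|_\infty\le\eps].
\end{align*}
\end{definition}

\subsection{Construction 1}
\begin{definition}[Construction 1]
Let $v\in\{\pm1\}^n$ have independent coordinates with $\Pr[v_i=1]=0.51$, and let $y\in\{\pm1\}$ be uniform and independent of $v$. Then $\cD_1$ is the law of $(x,y)$, where $x=yv$. We write $\mu:=\E v_i=0.02$.
\end{definition}

The class $\cF$ consists of the linear classifiers $f_w(x)=\sign\ip{w}{x}$, $w\in\R^n$. Any fixed convention $\sign(0)\in\{-1,0,1\}$ is allowed. We write $\Maj:=f_{\one}$.

\begin{theorem}[Main Theorem]\label{thm:c1}
Let $0<\eps<1$. Under $\cD_1$:
\begin{enumerate}
\item Both $\Std(\Maj)$ and $\Noisy(\Maj)$ are at most $\exp(-\mu^2n/16)$.
\item If $\eps\ge\mu$, then $\Adv(f)\ge 1/200$ for every $f\in\cF$.
\item Some classifier $f^*:\R^n\to\{\pm1\}$ has $\Adv(f^*)\le\exp(-\mu^2n/16)$.
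\end{enumerate}
\end{theorem}

\begin{theorem}[Loss Tradeoff]\label{thm:tradeoff}
Let $\mu<\eps<1$ and $\gamma=(\eps-\mu)^2/16$. Under $\cD_1$, for all $n$ and all $w\in\{0,1\}^n$,
\[
\Adv(f_w)+\Std(f_w)^\gamma\ge1 .
\]
\end{theorem}

At slightly larger radii, the coupling proves a tradeoff with no tail bound and no restriction on the weights.

\begin{proposition}\label{prop:all}
Let $\eps>2/49$. Under $\cD_1$, every $f\in\cF$ satisfies
\[
\Adv(f)+51\Std(f)\ge1\qquad\text{and}\qquad \Adv(f)+\Std(f)^{1/801}\ge1 .
\]
\end{proposition}

\begin{remark}[The ranges are exact]\label{rem:range}
The threshold $0.01$ in \cite{nakkiran} comes from evaluating $\E v_i$ as $0.01$. For $\eps<\mu$, Lemma~\ref{lem:tail} below gives
\[
\Adv(\Maj)\le\Pr\Big[\sum_i(v_i-\eps)\le0\Big]\le \exp(-(\mu-\eps)^2n/16).
\]
So the constant lower bound fails for such $\eps$, and the tradeoff fails for every $\gamma>0$. The tradeoff also fails at $\eps=\mu$, where $\Std(\Maj)\to0$ and, by the central limit theorem, $\Adv(\Maj)\to1/2$.

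One may instead keep the range $\eps\in(0.01,1)$ and change $0.51$ to $0.505$. Our proofs of Theorems~\ref{thm:c1} and~\ref{thm:tradeoff} then apply with $\mu=0.01$, wheels of $200$ slots split $101$ to $99$, and $1/400$ in place of $1/200$.
\end{remark}

\subsection{Construction 2}
\begin{definition}[Average-Case Hard]
Call $g:\{0,1\}^n\to\{0,1\}$ \emph{$(s,\delta)$-hard} if every non-uniform randomized algorithm with running time $s$ miscomputes $g$ on a uniform input with probability at least $\delta$.
\end{definition}

Let $\T=\R/\Z$, and let $|t|_\T$ be the distance from $t$ to the nearest integer. As is implicit in \cite{nakkiran}, sampling or writing one coordinate costs $O(1)$ time.

\begin{definition}[Construction 2]
Take $z\in\{0,1\}^n$ and $a,b\in\T^n$ uniform and independent. Then $\cD_{g,\eps}$ is the law of $(x,y)$, where
\[
y=g(z),\qquad x=(\alpha,\alpha',\beta,\beta')=(a,\ a+2\eps y\one,\ b,\ b+z/2)\in\T^{4n}.
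\]
Noise and perturbations are added modulo $1$.
\end{definition}

\begin{theorem}\label{thm:c2}
Let $g$ be $(s,\delta)$-hard and let $0<\eps<1/8$. Under $\cD_{g,\eps}$:
\begin{enumerate}
\item The classifier $f$ that outputs $1$ exactly when $|\alpha_i'-\alpha_i|_\T\ge2\eps$ for some $i$ has $\Std(f)=0$ and $\Noisy(f)\le2^{-n}$.
\item Every classifier with running time $s-Cn$ has adversarial loss at least $\delta$, for an absolute constant $C$.
\item Some classifier has adversarial loss $0$.
\end{enumerate}
There are functions $g$ for which $s=2^{\Omega(n)}$ and $\delta=1/2-2^{-\Omega(n)}$.
\end{theorem}

\begin{remark}[Wrapping around is necessary]\label{rem:wrap}
Suppose instead that $x$ is stored in $[0,1)^{4n}$ and perturbed in $\R^{4n}$. Output $1$ exactly when some $|\alpha_i'-\alpha_i|$ exceeds $1/2$. This is robustly correct when $y=0$. It is also robustly correct when $y=1$ and some $a_i\ge1-2\eps$, because that pair stays at distance at least $1-4\eps>1/2$. So a linear-time classifier has adversarial loss at most $(1-2\eps)^n$, and property (2) fails.

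For a separation in Euclidean space, without uniform marginals, it suffices to give the introductory example of \cite{nakkiran} signed labels: $y=(-1)^{g(z)}$ and $x=(\eps y,z)\in\R^{n+1}$, with $\eps<1/2$. The linear classifier $\sign(x_1)$ has standard and noisy loss $0$. The adversary can present $(0,z)$, which forces the classifier to compute $g$. Rounding to recover $z$ and then evaluating $g$ has adversarial loss $0$.
\end{remark}

\appendix
\section{Proofs}\label{app}

We first record a textbook Chernoff bound. The lower bound in Theorem~\ref{thm:c1} does not use it.

\begin{lemma}\label{lem:tail}
If $V_1,\dots,V_k\in[-2,2]$ are i.i.d.\ with mean $m>0$, then $\Pr[\sum_iV_i\le0]\le\exp(-m^2k/16)$.
\end{lemma}
\begin{proof}
Put $t=m/8$. By Markov's inequality and the bound $e^{-r}\le1-r+r^2$ for $|r|\le1$, the probability is at most $(\E e^{-tV_1})^k\le(1-tm+4t^2)^k=(1-m^2/16)^k$.
\end{proof}

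\begin{proof}[Proof of Theorem~\ref{thm:c1}]
\emph{Property (2).} Let $h:\Z_{100}\to\{\pm1\}$ take the value $+1$ exactly $51$ times, and let $u$ be uniform in $\Z_{100}^n$. Each of the $100$ vectors
\[
v^{t}:=\big(h(u_1+t),\dots,h(u_n+t)\big),\qquad t\in\Z_{100},
\]
is distributed as $v$, and their sum is $(51-49)\one=100\mu\one$. So for any $w$ the $100$ numbers $\ip{w}{v^t-\mu\one}$ sum to zero, and one of them is at most $0$. By the union bound,
\[
\Pr[\ip{w}{v-\mu\one}\le0]\ge1/100 .
\]
The perturbation $-\mu y\one$ moves $x$ to $y(v-\mu\one)$. On the event above, $f_w$ misclassifies this point provided $y\ne\sign(0)$, which holds independently with probability at least $1/2$. Hence $\Adv(f_w)\ge1/200$.

\emph{Property (1).} Majority can err on $x$ only if $\sum_iv_i\le0$, and on $x+\eta$ only if $\sum_i(v_i+y\eta_i)\le0$. In both sums the terms are i.i.d., lie in $[-2,2]$, and have mean $\mu$. Apply Lemma~\ref{lem:tail}.

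\emph{Property (3).} Let $f^*$ take the majority of the signs of the coordinates, breaking ties arbitrarily. Since $\eps<1$, no perturbation changes these signs. So $\Adv(f^*)\le\Pr[\sum_iv_i\le0]$, which we have just bounded.
\end{proof}

\begin{remark}
The proof in \cite{nakkiran}, with the mean corrected, yields the explicit constant $1-\exp(-(\eps-\mu)^2/2)$, which exceeds $1/200$ for large $\eps$. A first moment already gives the larger constant $(\eps-\mu)/2$. This is clear if $w=0$. Otherwise scale so that $\|w\|_1=1$ and take $\Delta_i=-\eps y\sign(w_i)$. The margin $M=y\ip{w}{x+\Delta}=\ip{w}{v}-\eps$ is at least $-2$, so $-2\Pr[M<0]\le\E M\le\mu-\eps$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
If $w=0$, both losses are at least $1/2$, which suffices since $\gamma\le1$. Otherwise let $w$ have support $S$, of size $k\ge1$. The classifier errs when $v_i=-1$ throughout $S$, so $\Std(f_w)\ge0.49^k\ge e^{-k}$. It survives the perturbation $-\eps y\one$ only if $\sum_{i\in S}(\eps-v_i)\le0$. By Lemma~\ref{lem:tail},
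\[
1-\Adv(f_w)\le e^{-\gamma k}\le\Std(f_w)^\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
As above we may assume $f=f_w$ with $w\ne0$. Let $u$ be uniform in $\Z_{51}^n$ and independent of $(v,y)$. For $t\in\Z_{51}$, set $v^t_i=+1$ if $v_i=-1$ or $u_i+t\in\{0,1\}$, and $v^t_i=-1$ otherwise. Since $0.49+0.51\cdot\frac2{51}=0.51$, each $v^t$ is distributed as $v$. The sum $\sum_tv^t_i$ equals $51$ if $v_i=-1$ and $-47$ if $v_i=1$. That is,
\[
\sum_t v^t=-49\big(v-\tfrac2{49}\one\big).
\]
Suppose that $f$ is correct on all perturbations of $x=yv$. As $\eps>2/49$, it outputs $y$ on a neighborhood of $y(v-\frac2{49}\one)$, so $\ip{w}{v-\frac2{49}\one}>0$. By the identity, $\ip{w}{v^t}<0$ for some $t$. Each of these $51$ events has probability at most $\Std(f)$, so
\[
A:=1-\Adv(f)\le51\Std(f).
\]
Theorem~\ref{thm:c1} gives $A^{800}\le(1-1/200)^{800}\le e^{-4}<1/51$, and therefore $A^{801}\le\Std(f)$.
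\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c2}]
\emph{Property (1).} Without noise, $|\alpha_i'-\alpha_i|_\T=2\eps y$, so $f=y$. With noise this distance becomes $|2\eps y+\theta_i|$, since $4\eps<1/2$. Here the $\theta_i$ are independent and symmetric, and $|\theta_i|<2\eps$ almost surely. An error thus requires $y=1$ and $\theta_i<0$ for all $i$, which has probability at most $2^{-n}$.

\emph{Property (2).} The adversary can move both $\alpha$ and $\alpha'$ to $c:=a+\eps y\one$, which is uniform in $\T^n$ and independent of $(z,b)$. Given $z$, we can sample the resulting input $(c,c,b,b+z/2)$ in time $Cn$. Running the classifier on it computes $g(z)$ in total time $s$, with error probability at most its adversarial loss. That loss is therefore at least $\delta$.

\emph{Property (3).} A perturbation changes $|\beta_i'-\beta_i|_\T=z_i/2$ by at most $2\eps<1/4$. Comparing these distances with $1/4$ recovers $z$, and we output $g(z)$.

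Finally, hard functions exist by the usual counting argument. For uniformly random $g$, Lemma~\ref{lem:tail} with $k=2^n$ and $m=2^{-n/4}$ shows that a fixed circuit has error at most $1/2-2^{-n/4}$ with probability at most $\exp(-2^{n/2}/16)$. There are only $\exp(O(n2^{n/4}))$ circuits of size at most $2^{n/4}$, so for large $n$ some $g$ defeats them all. For a small constant $\kappa>0$, an algorithm with running time $2^{\kappa n}$ becomes such a circuit once its best random bits are fixed.
\end{proof}

\end{document}
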